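# Directed Graph Filter Identifiability via a Null-Space Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a possibly asymmetric graph filter from the covariance matrices of its inputs and outputs. Shafipour, Buciulea, Segarra, Marques, and Mateos showed that four spectrally diverse input processes determine an invertible filter up to sign. Their proof invokes the uniqueness of two tensor decompositions and then removes permutation, scaling, and sign ambiguities. We give a short, self-contained proof that needs none of these steps. Two solutions differ by a matrix that preserves the input covariances, and hence the null spaces of their linear combinations. Every input eigenvector spans one such null space, and the diversity of the eigenvectors then forces the matrix to be scalar. The argument covers singular covariances and dispenses with one of the original hypotheses. As by-products, we describe the entire solution set and show that three of the four processes already suffice, whereas two never do.

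## I. Introduction

Signals that diffuse over a network carry information about its edges. In graph signal processing, linear diffusion is modeled by a *graph filter*, that is, a polynomial in a shift operator that encodes the topology [1]. One way to learn a directed graph (digraph) is thus to identify the filter first, and then to look for a sparse shift that commutes with it [2]. This paper concerns the theorem that makes the first step well posed.

### A. Recovering a Filter from Second-Order Statistics

Let $\mathbf S\in\mathbb R^{N\times N}$ be the shift of an unknown digraph, and let $\mathbf H=\sum_l h_l\mathbf S^l$. A zero-mean input $\mathbf x$ with covariance $\mathbf C$ produces an output $\mathbf y=\mathbf H\mathbf x$ with covariance $\mathbf H\mathbf C\mathbf H^\top$. Such data cannot distinguish $\mathbf H$ from $-\mathbf H$. The main identifiability result of Shafipour *et al.* [2, Theorem 1] gives conditions on four inputs under which this is the only ambiguity. Our goal is to prove that result directly from elementary linear algebra.

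### B. Paper Outline and Contributions

Section II states the problem. Section III contains the complete proof, which consists of one lemma on null spaces and one observation on eigenspaces. It relies on no external result and does not use the distinct-eigenvalue hypothesis of [2]. Section IV, which is not needed for that proof, uses the same lemma to determine how tight the conditions are. Section V concludes.

### C. Relation to Prior Work

Filter identification from covariances was studied for structural equation models in [3] and for undirected graphs in [4]. The proof in [2, Appendix B], the only one we know of the theorem, has three stages:

1. It stacks the output covariances in two tensors and invokes Kruskal-type uniqueness [5] of their PARAFAC decompositions.
2. It uses the known input spectra and [3, Lemma 1] to reduce the ambiguities of the factors to two sign vectors.
3. It determines these vectors in a further lemma [2, Lemma 2].

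The first stage can be made elementary by known means. The required case of Kruskal's theorem follows by diagonalizing a quotient of tensor slices [6], [7]; see [8, Lemma 1 and Corollary 2] for a concise treatment. The same generalized-eigenvector idea underlies second-order source separation [9], [10] and the uniqueness of joint diagonalization [11]. A whitened version appears in [2, Lemma 1], under full-rank assumptions that the theorem does not make.

Lemma 1 below is a division-free form of this classical idea, and we claim no novelty for the idea itself. The simplification comes from the fact that the input spectra are *known*. One can write down in advance the combination of covariances that annihilates each input eigenvector. There is then no quotient to form, no factor to recover, and no permutation or scaling to undo. Our last step uses the subspace condition much as [2, Lemma 2] does, but it needs no sign vectors.

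Comparing two solutions through a transformation that preserves the inputs is also standard. See [12], whose Appendix F.1 gives a two-dimensional latent Gaussian model that is identifiable from three environments but not from two. Sign flips and block structure of covariance-preserving maps, which reappear in Section IV, are discussed in [13].

**Notational conventions.** Bold capitals are real matrices and bold lowercase letters are column vectors. We write $\mathbf I$ for the identity, $\ker(\cdot)$ for the null space, and $\operatorname{diag}(\mathbf b)$ for the diagonal matrix built from $\mathbf b$.

## II. Preliminaries and Problem Statement

A common filter $\mathbf H\in\mathbb R^{N\times N}$ is excited by $M$ inputs with known covariances $\mathbf C_1,\dots,\mathbf C_M$ (denoted $\mathbf C_{\mathbf x,m}$ in [2]). These are positive semidefinite and may be singular. Given the output covariances $\mathbf C_{\mathbf y,m}=\mathbf H\mathbf C_m\mathbf H^\top$, the problem is to find all $\mathbf G\in\mathbb R^{N\times N}$ such that

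$$
\mathbf G\mathbf C_m\mathbf G^\top=\mathbf C_{\mathbf y,m},\qquad m=1,\dots,M. \tag{1}
$$

No rank or structural constraint is placed on $\mathbf G$. The matrices $\pm\mathbf H$ always solve (1). We call $\mathbf H$ *identifiable up to sign* if there are no other solutions.

We take $N\ge2$ throughout. For $N=1$, system (1) reads $G^2C_m=H^2C_m$ and gives $G=\pm H$, except in the degenerate case where every input is zero.

## III. Asymmetric Diffusion Filter Identifiability

We begin with a single pair of inputs that share an eigenbasis.

**Lemma 1.** *Let $\mathbf C_m=\mathbf V\operatorname{diag}(\boldsymbol\lambda_m)\mathbf V^\top$ for $m=1,2$, where $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ is orthogonal and $\lambda_{1,i}\lambda_{2,j}\ne\lambda_{1,j}\lambda_{2,i}$ for all $i\neq j$. If $\mathbf T^\top\mathbf C_m\mathbf T=\mathbf C_m$ for $m=1,2$, then every $\mathbf v_i$ is an eigenvector of $\mathbf T$.*

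**Proof.** Set $\mathbf B_i:=\lambda_{1,i}\mathbf C_2-\lambda_{2,i}\mathbf C_1$. Then $\mathbf B_i\mathbf v_j=(\lambda_{1,i}\lambda_{2,j}-\lambda_{1,j}\lambda_{2,i})\mathbf v_j$, and the coefficient vanishes exactly when $j=i$. Together with linearity, this gives

$$
\ker(\mathbf B_i)=\operatorname{span}\{\mathbf v_i\},\qquad \mathbf T^\top\mathbf B_i\mathbf T=\mathbf B_i. \tag{2}
$$

By (2), $\ker(\mathbf T)\subseteq\ker(\mathbf B_1)\cap\ker(\mathbf B_2)=\{\mathbf 0\}$, so $\mathbf T$ is invertible. We may therefore cancel $\mathbf T^\top$ in $\mathbf T^\top\mathbf B_i\mathbf T\mathbf v_i=\mathbf B_i\mathbf v_i=\mathbf 0$. Hence $\mathbf T\mathbf v_i\in\ker(\mathbf B_i)=\operatorname{span}\{\mathbf v_i\}$. ∎

With a second pair of inputs we obtain the main result, stated here with all of its original hypotheses.

**Theorem 1** ([2, Theorem 1])**.** *Let $M=4$, and let $\mathbf V$ and $\mathbf W$ be orthogonal matrices such that*

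$$
\mathbf C_m=\mathbf V\operatorname{diag}(\boldsymbol\lambda_m)\mathbf V^\top\ \ (m=1,2),\qquad
\mathbf C_m=\mathbf W\operatorname{diag}(\boldsymbol\lambda_m)\mathbf W^\top\ \ (m=3,4).
$$

*Assume that:*

*i) each $\boldsymbol\lambda_m$ has pairwise distinct entries;*

*ii) $\lambda_{1,i}\lambda_{2,j}\ne\lambda_{1,j}\lambda_{2,i}$ and $\lambda_{3,i}\lambda_{4,j}\ne\lambda_{3,j}\lambda_{4,i}$ whenever $i\ne j$;*

*iii) for $1\le k\le N-1$, no $k$ columns of $\mathbf V$ have the same span as $k$ columns of $\mathbf W$; and*

*iv) $\mathbf H$ is invertible.*

*Then $\mathbf H$ is identifiable up to sign.*

**Proof.** Let $\mathbf G$ solve (1), and use iv) to define $\mathbf T:=(\mathbf H^{-1}\mathbf G)^\top$. Then (1) is equivalent to

$$
\mathbf T^\top\mathbf C_m\mathbf T=\mathbf C_m\qquad\text{for all } m. \tag{3}
$$

By ii), Lemma 1 applies to both pairs of inputs. So $\mathbf T$ is diagonal both in the basis $\mathbf V$ and in the basis $\mathbf W$.

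Let $c$ be an eigenvalue of $\mathbf T$, and let $k\ge1$ be the dimension of $\ker(\mathbf T-c\mathbf I)$. An eigenspace of a diagonal map is spanned by the basis vectors that it contains. Hence $\ker(\mathbf T-c\mathbf I)$ is spanned by $k$ columns of $\mathbf V$, and also by $k$ columns of $\mathbf W$. Condition iii) forces $k=N$, that is, $\mathbf T=c\mathbf I$.

Now (3) gives $c^2\mathbf C_1=\mathbf C_1$, and $\mathbf C_1\ne\mathbf 0$ by ii). Thus $c=\pm1$ and $\mathbf G=\mathbf H\mathbf T^\top=\pm\mathbf H$. ∎

Condition iv) removes the filter from the problem, ii) confines $\mathbf T$ to rescaling the input eigenvectors, and iii) makes all the scale factors equal. Condition i) was never used, so **Theorem 1 holds without i)**.

**Remark 1 (Singular inputs).** The hypotheses allow all four covariances to be singular. For instance, take $N=2$, $\boldsymbol\lambda_1=\boldsymbol\lambda_3=[1,0]^\top$, $\boldsymbol\lambda_2=\boldsymbol\lambda_4=[0,1]^\top$, $\mathbf V=\mathbf I$, and $\mathbf W$ the rotation by $\pi/4$. Such inputs fall outside [2, Lemma 1]. They need no separate treatment here, because no covariance is inverted.

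## IV. Solution Set and Number of Processes

Once one pair of inputs satisfies the hypotheses of Lemma 1, the effect of any further inputs can be described exactly.

**Proposition 1.** *Let $\mathbf H$ be invertible, let $\mathbf C_1,\mathbf C_2$ be as in Lemma 1, and let $\mathbf C_3,\dots,\mathbf C_M$ be arbitrary covariances. Let $\Gamma$ be the undirected graph on $\{1,\dots,N\}$ that joins $i\neq j$ when $\mathbf v_i^\top\mathbf C_m\mathbf v_j\neq0$ for some $m$. The solutions of (1) are exactly the matrices*

$$
\mathbf G=\mathbf H\mathbf V\operatorname{diag}(\mathbf b)\mathbf V^\top,
$$

*where $\mathbf b\in\{-1,1\}^N$ is constant on each connected component of $\Gamma$.*

**Proof.** See Appendix A. ∎

In particular, $\mathbf H$ is identifiable up to sign if and only if $\Gamma$ is connected. This criterion sharpens Theorem 1 in two ways.

**Corollary 1.** *Consider inputs of the form in Theorem 1.*

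*a) Under ii) and iv), condition iii) is necessary as well as sufficient for identifiability up to sign.*

*b) Under i)–iv), the equations $m=1,2,3$ of (1) already determine $\mathbf H$ up to sign.*

**Proof.** See Appendix B. ∎

One may therefore discard either condition i) or the fourth process. Moreover, although iii) ranges over exponentially many subspaces, under ii) it is equivalent to connectivity of $\Gamma$. This can be tested in $\mathcal O(N^3)$ arithmetic operations.

The number of processes cannot be lowered further. The following consequence of simultaneous diagonalization is classical, and its generic case is contained in [2, Lemma 1].

**Proposition 2.** *For $M=2$ and any input covariances, no invertible $\mathbf H$ is identifiable up to sign from (1).*

**Proof.** See Appendix C. ∎

## V. Conclusions, Limitations, and Future Work

We proved the identifiability theorem of [2] at full strength, with one hypothesis fewer, by tracking the null spaces of explicit combinations of input covariances. The same argument describes all solutions and shows that three processes suffice, which is the minimum.

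As in the original theorem, the covariances are assumed to be exact. Our non-identifiability statements concern the unconstrained system (1), so priors on the shift could reduce the number of processes required. The separate algorithmic convergence result [2, Theorem 2] is not addressed here. A natural next step is to perturb (2) and obtain finite-sample bounds in terms of the gaps $|\lambda_{1,i}\lambda_{2,j}-\lambda_{1,j}\lambda_{2,i}|$ and a weighted version of $\Gamma$.

## Appendix

### A. Proof of Proposition 1

Since $\mathbf H$ is invertible, $\mathbf G=\mathbf H\mathbf T^\top$ solves (1) if and only if $\mathbf T$ solves (3). By Lemma 1, every such $\mathbf T$ equals $\mathbf V\operatorname{diag}(\mathbf b)\mathbf V^\top$ for some $\mathbf b\in\mathbb R^N$. For matrices of this form, (3) is equivalent to

$$
(b_ib_j-1)\,\mathbf v_i^\top\mathbf C_m\mathbf v_j=0\qquad\text{for all } i,j,m. \tag{4}
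$$

The hypothesis of Lemma 1 prevents $\lambda_{1,i}$ and $\lambda_{2,i}$ from both vanishing. The equations in (4) with $i=j$ thus say exactly that $b_i=\pm1$. The remaining ones then say exactly that $b_i=b_j$ along every edge of $\Gamma$. ∎

### B. Proof of Corollary 1

For $\mathcal I\subseteq\{1,\dots,N\}$, let $\mathcal V_{\mathcal I}:=\operatorname{span}\{\mathbf v_i:i\in\mathcal I\}$. Because $\mathbf V$ is orthogonal, no edge of $\Gamma$ leaves $\mathcal I$ if and only if every $\mathbf C_m$ maps $\mathcal V_{\mathcal I}$ into itself.

*a)* Sufficiency was proved in Section III. If iii) fails, then for some nonempty proper $\mathcal I$ the space $\mathcal V_{\mathcal I}$ is also spanned by columns of $\mathbf W$. It is then invariant under all four covariances, so $\Gamma$ is disconnected. By Proposition 1, system (1) has at least four solutions.

*b)* Form $\Gamma$ from the first three inputs only, and let $\mathcal I$ be a connected component. The space $\mathcal V_{\mathcal I}$ is invariant under the symmetric matrix $\mathbf C_3$, so it has a basis of eigenvectors of $\mathbf C_3$. By i), each of these is a multiple of a column of $\mathbf W$. Condition iii) forces $|\mathcal I|=N$, so $\Gamma$ is connected and Proposition 1 applies. ∎

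### C. Proof of Proposition 2

It suffices to find a solution $\mathbf T\ne\pm\mathbf I$ of (3). Let $\mathbf C:=\mathbf C_1+\mathbf C_2$.

If $\mathbf C$ is singular, take a unit vector $\mathbf z\in\ker(\mathbf C)$. Positive semidefiniteness gives $\mathbf C_1\mathbf z=\mathbf C_2\mathbf z=\mathbf 0$, so $\mathbf T=\mathbf I-2\mathbf z\mathbf z^\top$ solves (3).

Otherwise, let $\mathbf z$ be a unit eigenvector of $\mathbf A:=\mathbf C^{-1/2}\mathbf C_1\mathbf C^{-1/2}$, and set $\mathbf R:=\mathbf I-2\mathbf z\mathbf z^\top$. Then $\mathbf R^2=\mathbf I$ and $\mathbf R\mathbf A\mathbf R=\mathbf A$. Hence $\mathbf T=\mathbf C^{-1/2}\mathbf R\mathbf C^{1/2}$ satisfies $\mathbf T^\top\mathbf C\mathbf T=\mathbf C$ and $\mathbf T^\top\mathbf C_1\mathbf T=\mathbf C_1$, which together give (3).

In both cases $\mathbf T$ has the eigenvalues $-1$ and $+1$, since $N\ge2$. ∎
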